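# A second-order sequential optimality condition that characterizes the local minimizers of analytic nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential optimality conditions hold at local minimizers without constraint qualifications (CQs), but they also accept points that are not minimizers. We study a stronger requirement: second-order stationary points of a penalty function should survive perturbations that vanish asymptotically on the feasible set, are asymptotically nonnegative, and have Hessians that are small relative to the penalty parameter. For arbitrary $C^2$ data and without any CQ, we prove that they survive near a point exactly when each of its neighborhoods contains a compact, strictly minimal set of local minimizers. A regularized form of this requirement is necessary for local optimality with $C^2$ data, and necessary and sufficient with real analytic data. The main tool is a dimension-free theorem that removes all shallow second-order stationary points of a function by a perturbation that is small in the $C^2$ norm. For equality constraints with linearly independent gradients, perturbations tending to zero in $C^2$ suffice. In that setting we also determine the possible limits of a penalty method with sufficiently slowly vanishing random perturbations.

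## 1 Introduction

Numerical methods for nonlinear programming (NLP) are usually judged by the optimality conditions that their limit points satisfy. Li, Yamakawa, Fukuda and Yamashita [15] describe an ideal necessary condition by two properties. It should be *genuine*, that is, valid at every local minimizer without further assumptions. It should also be *tight*, and at best accept nothing but solutions.

The approximate Karush–Kuhn–Tucker (AKKT) condition [2] and its second-order version AKKT2 [3] are genuine. Two strong variants have been proposed to gain tightness: $\tilde C$-SAKKT2 by Fischer, Haeser and Silveira [9], and $\tilde S$-SAKKT2 in [15]. We observe below that both define the same set of points as AKKT2, and that this set can contain a strict global maximizer. There is a similar gap for algorithms. Second-order augmented Lagrangian methods reach the weak second-order necessary condition under mild CQs [1], while a barrier method can converge to a point with negative curvature on the critical cone [11].

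This paper asks how tight a condition can be if it uses only second-order stationarity of penalty functions. The conditions above require one suitable sequence to exist. We require such a sequence for *every* small perturbation of the penalty subproblems, and then call the point *persistent*. A *well* is a compact set of local minimizers with a common value that is strictly smaller than the values at all other nearby feasible points. Our results are as follows.

1. For $C^2$ data and without any CQ, a point is persistent if and only if each of its neighborhoods contains a well (Theorem 3.8). The perturbations are those in (3.2), whose Hessians are small relative to the penalty parameter.
2. A regularized form of persistence, called R-AKKT2, is genuine and implies $\tilde S$-SAKKT2. For real analytic data it holds if and only if the point is a local minimizer, again without any CQ (Theorem 3.9). Thus it is ideal in the above sense on the class of analytic problems.
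3. For equality constraints under the linear independence CQ (LICQ), the first result holds with perturbations that tend to zero in $C^2$ (Theorem 4.2). Inequality constraints are covered after adding squared slack variables. This refinement fails without a CQ.

That wells survive perturbations is classical [8, 16]. The new part is the converse, for which all other second-order stationary points must be destroyed without creating new ones. Generic perturbations do not achieve this, since they can turn a degenerate saddle into a local minimizer [18]. Theorem 3.6 provides suitable perturbations, with no assumption on the structure of the critical set and with constants independent of the dimension. For a Lipschitz Hessian, it removes local minima of depth $\delta$ by changing the Hessian by $O(\delta^{1/3})$, and this exponent is optimal.

The closest constructions that we know are in topological simplification [4, 6], where shallow minima of piecewise linear or discrete functions on surfaces are removed with control of the function values only. Related questions for smooth and analytic functions with isolated critical points are studied by King [12] and Teissier [17]. Persistence also differs from Kojima's strong stability [13], which requires the perturbed stationary point to be unique.

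The paper is organized as follows. Section 2 reviews the existing conditions. Section 3 introduces the new condition and proves its necessity and tightness. Section 4 treats regular constraints and a perturbed penalty method. Section 5 concludes.

## 2 Existing optimality conditions

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb I$ for the identity matrix, and $\mathbb B(x,r)$ for a closed ball. Paths are continuous. We set
$$\|\phi\|_{C^2(B)}:=\sup_{x\in B}\max\{|\phi(x)|,\|\nabla\phi(x)\|,\|\nabla^2\phi(x)\|\},$$
and omit $B$ when it is the whole space. A point $x$ is an *$\varepsilon$-second-order point* of a function $F$ if $\|\nabla F(x)\|\le\varepsilon$ and $\nabla^2F(x)\succeq-\varepsilon\mathbb I$. For $\varepsilon=0$ we call it a *second-order point*.

We consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad h_j(x)=0\ \ (j=1,\dots,p),\qquad g_i(x)\le0\ \ (i=1,\dots,m),\tag{NLP}$$
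where all functions are $C^2$ on $\mathbb R^n$. Its feasible set is $\mathcal F$, the active set is $A(x):=\{i\mid g_i(x)=0\}$, and the Lagrangian is $L(x,\mu,\omega):=f(x)+\mu^\top h(x)+\omega^\top g(x)$. For $\bar x\in\mathcal F$, define
$$\begin{aligned}
\tilde S(x,\bar x,\omega)&:=\{d\mid \nabla h_j(x)^\top d=0\text{ for all }j,\ \ \nabla g_i(x)^\top d=0\text{ for }i\in A(\bar x)\text{ with }\omega_i>0\},\\
\tilde C(x,\bar x,\omega)&:=\{d\in\tilde S(x,\bar x,\omega)\mid\nabla g_i(x)^\top d\le0\text{ for }i\in A(\bar x)\},\\
S(x,\bar x)&:=\{d\mid \nabla h_j(x)^\top d=0\text{ for all }j,\ \ \nabla g_i(x)^\top d=0\text{ for }i\in A(\bar x)\}.
\end{aligned}$$

**Definition 2.1** ([3, 9, 15]). A point $\bar x\in\mathcal F$ satisfies *AKKT2* if there are $x^k\to\bar x$, $\mu^k\in\mathbb R^p$, $\omega^k\ge0$ and positive $\varepsilon_k\searrow0$ such that
$$\|\nabla_xL(x^k,\mu^k,\omega^k)\|,\quad\|h(x^k)\|,\quad\|\max\{0,g(x^k)\}\|,\quad\|\min\{\omega^k,-g(x^k)\}\|$$
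are all at most $\varepsilon_k$, and
$$d^\top\nabla^2_{xx}L(x^k,\mu^k,\omega^k)d\ge-\varepsilon_k\|d\|^2\quad\text{for all }d\in S(x^k,\bar x).$$
Replacing $S(x^k,\bar x)$ by $\tilde C(x^k,\bar x,\omega^k)$ or by $\tilde S(x^k,\bar x,\omega^k)$ defines *$\tilde C$-SAKKT2* and *$\tilde S$-SAKKT2*, respectively.

The three requirements can differ for a given sequence, as Example 3.3 of [15] shows. They do not differ as conditions on the point.

**Proposition 2.2.** *AKKT2, $\tilde C$-SAKKT2 and $\tilde S$-SAKKT2 are equivalent.*

*Proof.* Since $S\subseteq\tilde C\subseteq\tilde S$, it suffices to derive the last condition from the first. Given an AKKT2 sequence, add $\varepsilon_k$ to $\omega_i^k$ for every $i\in A(\bar x)$. All residuals and the Hessian of the Lagrangian change by $O(\varepsilon_k)$. For the new multipliers, $\tilde S=S$. ∎

**Example 2.3.** Minimize $-x^2$ subject to $-x\le0$. The origin is the strict global maximizer. It satisfies AKKT2 with $x^k=0$ and $\omega^k=0$, because $S=\{0\}$. Hence it satisfies all three conditions.

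## 3 Robust second-order sequential optimality conditions

### 3.1 Definition and necessity

Fix any sequence of positive numbers $\rho_k\to\infty$. Theorem 3.8 will show that the choice does not matter. We use the penalty term of [15],
$$P(x):=\frac12\sum_{j=1}^ph_j(x)^2+\frac14\sum_{i=1}^m\max\{0,g_i(x)\}^4.\tag{3.1}$$
The fourth power makes $\nabla^2P$ continuous, which our proof needs. A sequence of $C^2$ functions $\{\phi_k\}$ is *admissible* if there are $\tau_k\to0$ with
$$\phi_k\ge-\tau_k\ \text{ on }\mathbb R^n,\qquad\phi_k\le\tau_k\ \text{ on }\mathcal F,\qquad\|\nabla^2\phi_k\|\le\tau_k\rho_k\ \text{ on }\mathbb R^n.\tag{3.2}$$
The first two bounds say that $f+\rho_kP+\phi_k$ is still a penalty scheme for (NLP). The third says that the change in its Hessian is negligible relative to the penalty parameter.

**Definition 3.1.** A point $\bar x\in\mathcal F$ is *persistent for $f$* if, for every admissible $\{\phi_k\}$, the functions $f+\rho_kP+\phi_k$ have second-order points $x^k$ for all large $k$, with
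$$x^k\to\bar x,\qquad\rho_kP(x^k)+\phi_k(x^k)\to0.\tag{3.3}$$
It satisfies the *robust AKKT2 (R-AKKT2)* condition if it is persistent for $f+\|\cdot-\bar x\|^{2q}$ for every integer $q\ge2$.

**Theorem 3.2.** *R-AKKT2 implies $\tilde S$-SAKKT2.*

*Proof.* Take $q=2$ and $\phi_k=0$, and put $\mu^k:=\rho_kh(x^k)$ and $\omega_i^k:=\rho_k\max\{0,g_i(x^k)\}^3$. The gradient and Hessian of $\|\cdot-\bar x\|^4$ at $x^k$ tend to zero. Hence $\nabla_xL(x^k,\mu^k,\omega^k)\to0$ and, at $(x^k,\mu^k,\omega^k)$,
$$\nabla^2_{xx}L+\rho_k\sum_j\nabla h_j\nabla h_j^\top+3\rho_k\sum_i\max\{0,g_i\}^2\nabla g_i\nabla g_i^\top\succeq-o(1)\mathbb I.$$
For large $k$, $g_i(x^k)>0$ implies $i\in A(\bar x)$ and $\omega_i^k>0$. So both sums vanish on $\tilde S(x^k,\bar x,\omega^k)$. Finally, $h(x^k)\to0$ and $|\min\{\omega_i^k,-g_i(x^k)\}|=\max\{0,g_i(x^k)\}\to0$. ∎

The implication is strict, by Example 2.3 and Theorem 3.9 below. We now name the points that will turn out to be the persistent ones.

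**Definition 3.3.** A nonempty compact set $W\subseteq\mathcal F$ is a *well* if, for some open $U\supseteq W$, it is the set of minimizers of $f$ on $\mathcal F\cap U$. A point is a *well point* if each of its neighborhoods contains a well.

Every strict local minimizer is a well point, and every well point is a limit of local minimizers. The next lemma is the classical penalty argument [8, 16].

**Lemma 3.4.** *Every well point is persistent for $f$.*

*Proof.* Let $\{\phi_k\}$ be admissible and fix $j\ge1$. Choose a well $W$ and a compact neighborhood $D\subseteq\mathbb B(\bar x,1/j)$ of $W$ such that $W$ is the set of minimizers of $f$ on $\mathcal F\cap D$. Let $f_W$ be the minimum value, and let $x^{k,j}$ minimize $f+\rho_kP+\phi_k$ on $D$. Then
$$(f+\rho_kP)(x^{k,j})-\tau_k\le(f+\rho_kP+\phi_k)(x^{k,j})\le f_W+\tau_k.$$
So all accumulation points of $\{x^{k,j}\}_k$ are feasible and lie in $W$. For large $k$, the point $x^{k,j}$ is therefore interior to $D$ and is a second-order point. Moreover, $f(x^{k,j})\to f_W$, so $(\rho_kP+\phi_k)(x^{k,j})\to0$. Take $x^k:=x^{k,j(k)}$ with $j(k)\to\infty$ slowly enough. ∎

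**Theorem 3.5.** *Every local minimizer of (NLP) satisfies R-AKKT2.*

*Proof.* It is a strict local minimizer of each regularized objective, so Lemma 3.4 applies. ∎

### 3.2 Removing shallow second-order points

The converse of Lemma 3.4 rests on the following result. Assumption (b) says that the local minima under consideration have depth at most $\delta$.

**Theorem 3.6.** *Let $\kappa:=10^{10}$. Let $F\in C^2(\mathbb R^n)$, let $V$ be open, and let $K\subseteq V$ be nonempty and compact. Given $\varepsilon,\delta>0$, put $s:=\kappa\sqrt{\delta/\varepsilon}$ and assume the following.*

*(a) $V$ contains the $s$-neighborhood of $K$, and $\|\nabla^2F(x)-\nabla^2F(y)\|\le\varepsilon$ for all $x,y\in V$ with $\|x-y\|\le s$.*

*(b) From every $z\in V$ with $F(z)\le\max_KF$ there is a path on which $F\le F(z)+\delta$, and which ends outside $V$ or at a point where $F\le F(z)-\delta$.*

*Then there is $\psi\in C^\infty(\mathbb R^n)$ with $|\psi|\le\kappa\delta$ and $\|\nabla^2\psi\|\le\kappa\varepsilon$ on $\mathbb R^n$ such that $F+\psi$ has no second-order point in $K$.*

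By Taylor's formula, these bounds also give $\|\nabla\psi\|\le2\kappa\sqrt{\delta\varepsilon}$. The constant is not optimized.

We drain each second-order point through a channel, as in the carving methods of terrain simplification (see [4]). The channels are formed by a minimum of paraboloids. We smooth its kinks by a soft minimum followed by a sup-convolution of Lasry–Lions type [14]. This produces a bounded amount of negative curvature along differences of the centers of the paraboloids, which helps only if $F$ has less positive curvature in those directions. To ensure this, we place all centers on a variant of the Gabriel graph [10].

*Proof.* **Step 0: normalization.** Replace $F(x)$ by $F(tx)/\delta$ with $t=\sqrt{\delta/(8\varepsilon)}$, rescale $K$ and $V$ accordingly, and put $R:=400$. Then (b) holds with $\delta=1$, the set $V$ contains the $100R$-neighborhood of $K$, and
$$\|\nabla^2F(x)-\nabla^2F(y)\|\le\tfrac18\qquad(x,y\in V,\ \|x-y\|\le100R).\tag{3.4}$$
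It suffices to find $\psi$ with $|\psi|\le39R$ and $\|\nabla^2\psi\|\le\nu:=2R^3$. Let $Z$ be the compact set of second-order points of $F$ in $K$. We may assume $Z\ne\emptyset$.

Let $\lambda(a)$ be the least eigenvalue of $\nabla^2F(a)$, and set
$$\Gamma:=\{a\mid\operatorname{dist}(a,K)\le10R,\ \lambda(a)\ge-\tfrac14\},\qquad\Omega:=\{a\mid\operatorname{dist}(a,\Gamma)<20R\}.$$
For $a\in\Omega$, (3.4) shows that $w_a:=F+\frac12\|\cdot-a\|^2$ has Hessian at least $\frac12\mathbb I$ on $\mathbb B(a,4R)$. Let $e(a)$ be its minimum on this ball, which is a local Moreau envelope. Let $\pi(a)$ be the minimizer, and put $r(a):=\|a-\pi(a)\|$. These maps are continuous on $\Omega$, and
$$F(\pi(a))+\tfrac12r(a)^2=e(a)\le F(a),\qquad\nabla F(\pi(a))=a-\pi(a)\ \text{ if }r(a)<4R.\tag{3.5}$$

Let $a,b\in\Omega$ satisfy $r(a)+\|b-a\|<4R$. Then $\nabla w_b(\pi(a))=a-b$, so on $\mathbb B(b,4R)$,
$$w_b(x)\ge w_b(\pi(a))+(a-b)^\top(x-\pi(a))+\tfrac14\|x-\pi(a)\|^2.$$
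This gives $\|\pi(b)-\pi(a)\|\le4\|b-a\|$ and
$$0\le w_b(\pi(a))-e(b)\le\|b-a\|^2,\qquad|r(b)-r(a)|\le5\|b-a\|.\tag{3.6}$$
Expanding $w_b(\pi(a))$, we also obtain
$$|e(b)-e(a)-(a-\pi(a))^\top(b-a)|\le\tfrac12\|b-a\|^2.\tag{3.7}$$

**Step 1: escape paths with bounded gradient.** We show that every $z\in Z$ is the starting point of a path $\gamma:[0,1]\to\Omega$ with the following properties.

- (P1) Along $\gamma$ we have $\operatorname{dist}(\cdot,\Gamma)\le8R$, $\|\nabla F\|\le5R$ and $r\le R$.
- (P2) $e(\gamma(t'))\le e(\gamma(t))+2$ whenever $t\le t'$.
- (P3) $r(\gamma(1))=R$ or $\operatorname{dist}(\gamma(1),K)=10R$.

Call $a\in\Gamma$ *final* if $r(a)\ge R$, or $\operatorname{dist}(a,K)=10R$, or $\lambda(a)=-\frac14$. A path cannot leave $\Gamma$ without meeting a final point.

*Claim.* Let $a\in\Gamma$ be nonfinal, with $\|\nabla F(a)\|\le2R$ and $e(a)\le\max_KF$. Then there is a path in $\Gamma$ from $a$ along which
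$$\|\nabla F\|\le2R,\qquad r\le R,\qquad|e-e(a)|\le1,$$
and which ends at a final point or at a point where $e=e(a)-1$.

To prove the claim, we follow two legs and stop at the first point of either kind. Only the upper bounds on $e$ and $\|\nabla F\|$ need checking, together with the fact that we do stop.

The first leg is the segment $b=a+t(\pi(a)-a)$, $0\le t\le1$. On it, $e(b)\le w_b(\pi(a))\le e(a)$. Let $H_1$ and $H_2$ be the averages of $\nabla^2F$ on $[a,b]$ and $[b,\pi(a)]$. Then
$$\nabla F(b)=(1-t)\nabla F(a)+t\nabla F(\pi(a))+t(1-t)(H_1-H_2)(\pi(a)-a).$$
Hence $\|\nabla F(b)\|\le2R(1-t)+Rt+Rt/8\le2R$.

Suppose we have not stopped. Let $y$ run along the same segment from $a$ to $\pi(a)$, and then along a path given by (b) from $\pi(a)$. Such a path exists because $F(\pi(a))\le e(a)\le\max_KF$. The second leg is the path $\pi(y)$, which starts at $\pi(a)$. Until we stop, $\pi(y)\in\Gamma$. So $y$ stays in the closed $4R$-neighborhood of $\Gamma$, a compact subset of $\Omega$, and the leg remains well defined.

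On both parts of the route of $y$ we have $e(y)\le e(a)+1$. By (3.5),
$$e(a)-1\le e(\pi(y))\le e(y)-\tfrac12r(y)^2\le e(a)+1-\tfrac12r(y)^2.$$
Thus $r(y)\le2$ and $\|\nabla F(\pi(y))\|\le2$. Before we stop, $y$ cannot leave $V$. If $y$ reaches a point where $F\le F(\pi(a))-1$, then $e(\pi(y))\le F(y)\le e(a)-1$. So we do stop, and the claim is proved.

A point $z\in Z$ has $\pi(z)=z$ and satisfies the hypotheses of the claim. Apply the claim repeatedly. Since $e$ is bounded on $\Gamma$, we reach a final point $a$ after finitely many pieces. On piece number $j=0,1,\dots$ we have $|e-e(z)+j|\le1$, which gives (P2).

If (P3) fails at $a$, then $r(a)<R$ and $\lambda(a)=-\frac14$. Choose a corresponding unit eigenvector $v$ with $(a-\pi(a))^\top v\le0$, and put $a_t:=a+tv$ for $0\le t\le8R$. By (3.4),
$$e(a_t)+\frac{t^2}{16}=\min_{\|u\|\le4R}\Big\{F(a_t+u)+\frac12\|u\|^2+\frac{t^2}{16}\Big\}$$
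is a minimum of concave functions of $t$, and hence concave. As long as $r(a_t)\le R$, (3.7) therefore yields
$$\frac{d}{dt}e(a_t)=(a_t-\pi(a_t))^\top v\le-\frac t8.$$
So $e$ decreases, and $r(a_t)$ first reaches $R$ at some $t\le8R$. Append this segment to the path. On it, $\|\nabla F\|\le2R+\frac38\cdot8R=5R$. This proves (P1)–(P3).

Choose finitely many points $z\in Z$ whose unit balls cover $Z$, and keep only their paths.

**Step 2: a graph for the centers.** Let $N$ be a maximal subset of the union of these paths whose points are at mutual distance at least $1$. It is finite, and every point of the paths is within distance $1$ of it. For $E=\{u,v\}\subseteq N$, with $u=v$ allowed, put
$$\Pi_E(x):=(x-u)^\top(x-v).$$
Call $E$ an *edge* if $\|u-v\|\le3$ and $\Pi_E>\frac14$ on $N\setminus E$. Let $G$ be the union of the segments $[u,v]$ over all edges. Singletons are edges, so $N\subseteq G$. We prove two properties.

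(G1) *Any $u,v\in N$ with $\|u-v\|\le3$ are joined by a polygonal path in $G$ of length at most $17$.*

Assume $u\ne v$. Give a link between distinct points $u',v'\in N$ the cost $\|u'-v'\|^2-\frac12$, which is at least $\frac12\|u'-v'\|\ge\frac12$. Among the chains from $u$ to $v$ of least cost, take one with the most links. Its cost is at most $17/2$. So its length is at most $17$, and each link has length at most $3$. If a link $\{u',v'\}$ were not an edge, another point $w\in N$ would satisfy
$$\|w-u'\|^2+\|w-v'\|^2-\|u'-v'\|^2\le\tfrac12.$$
Inserting $w$ would add a link without increasing the cost, a contradiction.

(G2) *If $x\in K$ and $a,b\in G\cap\mathbb B(x,R)$, then $\|\nabla^2F(x)(a-b)\|\le R^3\|a-b\|$.*

Put $H:=\nabla^2F(x)$. By (P1) and (3.4),
$$\|H(u-v)\|\le\|\nabla F(u)-\nabla F(v)\|+\tfrac18\|u-v\|\le11R\qquad(u,v\in N\cap\mathbb B(x,2R)).\tag{3.8}$$
Write $a=\sum_{u\in E}\alpha_uu$ and $b=\sum_{u\in E'}\beta_uu$ as convex combinations over edges $E$ and $E'$. If $E=E'$, then $a-b$ is a multiple of the edge vector by a factor of size at most $\|a-b\|$, and (3.8) suffices.

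Otherwise, put $\zeta:=\sum_{u\in E\setminus E'}\alpha_u+\sum_{u\in E'\setminus E}\beta_u$. The function $\Pi_E-\Pi_{E'}$ is affine, with gradient of norm at most $8R$. Since $\Pi_E$ vanishes on $E$ and $\Pi_{E'}$ vanishes on $E'$,
$$\frac\zeta4\le\sum_{u\in E'}\beta_u\Pi_E(u)+\sum_{u\in E}\alpha_u\Pi_{E'}(u)=(\Pi_E-\Pi_{E'})(b)-(\Pi_E-\Pi_{E'})(a)\le8R\|a-b\|.$$
Choose $u_0\in E$, taking the common vertex if there is one. In
$$a-b=\sum_{u\in E}\alpha_u(u-u_0)-\sum_{u\in E'}\beta_u(u-u_0),$$
the terms with $u\ne u_0$ have total weight at most $\zeta$. Hence $\|H(a-b)\|\le11R\zeta\le352R^2\|a-b\|$, which proves (G2).

**Step 3: the channels.** Fix one of the paths $\gamma$. Sample it in steps of length at most $1$, replace each sample by a point of $N$ within distance $1$, and join consecutive points using (G1). Subdivide the resulting polygonal path finely. We obtain points $a_0,\dots,a_J\in G$, with $J\ge1$ and repetitions allowed, and times $t_0\le\dots\le t_J$ such that
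$$\|a_i-\gamma(t_i)\|\le18,\quad\|a_0-\gamma(0)\|\le1,\quad\|a_J-\gamma(1)\|\le1,\quad\sum_{i<J}\|a_{i+1}-a_i\|^2\le\tfrac12.$$
By (P1), all $a_i$ lie in $\Omega$. By (3.7), $|e(a_i)-e(\gamma(t_i))|\le18R+162\le19R-1$. So (P2) gives $e(a_i)\le e(a_j)+38R$ for $j\le i$. Define
$$\ell_i:=\min_{j\le i}e(a_j)-3-\sum_{j<i}\Big(\|a_{j+1}-a_j\|^2+\frac1{2J}\Big),$$
$$c_i:=\ell_i-e(a_i),\qquad Q_i(x):=c_i+\tfrac12\|x-a_i\|^2.$$
Then
$$\ell_{i+1}+\|a_{i+1}-a_i\|^2<\ell_i,\qquad-38R-4\le c_i\le-3,\qquad\sqrt{2|c_i|}<175<R/2.\tag{3.9}$$
The paraboloids of all the paths together have the following properties.

- (Q1) At every point of $Z$, some $Q_i$ is negative.
- (Q2) If $x\in K$, $Q_i(x)\le0$ and $\nabla(F+Q_i)(x)=0$, then $Q_j(x)<Q_i(x)$ for some $j$.

For (Q1), every point of $Z$ is within distance $2$ of the first center of some channel, whose constant is $-3$.

For (Q2), (3.9) gives $\|x-a_i\|\le R/2$, and hence $x=\pi(a_i)$. If $i=J$, then (3.6) gives $r(\gamma(1))\le R/2+5$, and also $\operatorname{dist}(\gamma(1),K)\le R/2+1$. This contradicts (P3). So $i<J$, and (3.6) and (3.9) yield
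$$F(x)+Q_{i+1}(x)=w_{a_{i+1}}(\pi(a_i))+c_{i+1}\le\ell_{i+1}+\|a_{i+1}-a_i\|^2<\ell_i=F(x)+Q_i(x).$$

**Step 4: smoothing.** Relabel all the paraboloids as $Q_1,\dots,Q_M$, with centers $a_i$ and constants $c_i$, and put $Q_0:=0$. Let
$$\theta:=\frac{\nu}{\nu+1},\qquad\tilde Q_0:=0,\qquad\tilde Q_i(y):=c_i+\frac\theta2\|y-a_i\|^2\quad(i\ge1).$$
A direct computation gives
$$Q_i(x)=\max_y\Big\{\tilde Q_i(y)-\frac\nu2\|x-y\|^2\Big\}\qquad(0\le i\le M).\tag{3.10}$$
For $T>0$, define
$$\Psi_T(y):=-T\log\sum_{i=0}^M\exp\big(-\tilde Q_i(y)/T\big),\qquad\psi_T(x):=\max_y\Big\{\Psi_T(y)-\frac\nu2\|x-y\|^2\Big\}.$$
Let $\alpha_i$ be the weights proportional to $\exp(-\tilde Q_i(y)/T)$ with sum $1$, and let $v_i:=\nabla\tilde Q_i(y)$. Then
$$\nabla\Psi_T=\sum_i\alpha_iv_i,\qquad\nabla^2\Psi_T=\theta(1-\alpha_0)\mathbb I-\frac{\Sigma_T}T,\qquad\Sigma_T:=\sum_{i<j}\alpha_i\alpha_j(v_i-v_j)(v_i-v_j)^\top.$$
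The maximization defining $\psi_T$ is thus strongly concave. By the implicit function theorem, its maximizer $y$ depends smoothly on $x$, and
$$\nabla\psi_T(x)=\nu(y-x)=\nabla\Psi_T(y),\qquad\nabla^2\psi_T(x)=\nu^2\big(\nu\mathbb I-\nabla^2\Psi_T(y)\big)^{-1}-\nu\mathbb I.\tag{3.11}$$
In particular, $-\nu\mathbb I\preceq\nabla^2\psi_T\preceq\mathbb I$. For small $T$ we have $-39R\le\Psi_T\le\psi_T\le0$. So $\psi_T$ satisfies the required bounds.

**Step 5: no second-order point remains.** Suppose that $F+\psi_T$ has a second-order point $x_T\in K$ for a sequence $T\to0$. The corresponding maximizers $y_T$ are bounded, because $\Psi_T$ is uniformly bounded. Pass to a subsequence along which $x_T\to x$, $y_T\to y$ and the weights converge. From now on, $\alpha_i$, $v_i$ and $\Sigma$ denote the limits. Put $I:=\{i\mid\alpha_i>0\}$ and $H:=\nabla^2F(x)$. The definition of the weights gives
$$\tilde Q_i(y)=\min_j\tilde Q_j(y)\le0\qquad(i\in I).\tag{3.12}$$
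By (3.9), $\|y-a_i\|\le R/2$ for $i\in I\setminus\{0\}$. Stationarity and (3.11) give
$$-\nabla F(x)=\nu(y-x)=\sum_{i\in I}\alpha_iv_i,\qquad\|\nabla F(x)\|\le R/2,\qquad\|y-x\|\le1.\tag{3.13}$$

The range of $\Sigma$ is $D:=\operatorname{span}\{v_i-v_j\mid i,j\in I\}$. For each $t>0$ we eventually have $\nu\mathbb I-\nabla^2\Psi_T(y_T)\succeq\mathbb I+t\Sigma_T$. Hence
$$\limsup_{T\to0}\,d^\top\big(\nu\mathbb I-\nabla^2\Psi_T(y_T)\big)^{-1}d\le d^\top(\mathbb I+t\Sigma)^{-1}d.$$
For $d\in D$, the right side tends to zero as $t\to\infty$. The second-order condition at $x_T$ and (3.11) therefore imply
$$d^\top Hd\ge\nu\|d\|^2\qquad(d\in D).\tag{3.14}$$
For $i,j\in I\setminus\{0\}$ we have $a_i-a_j\in D$, and both centers lie in $\mathbb B(x,R)$. Since $\nu>R^3$, (G2) and (3.14) force $a_i=a_j$. Denote this common center, if there is one, by $a$. Three cases remain.

*Case 1: $I=\{0\}$.* Then $y=x$ and $\nabla F(x)=0$. Also $\nabla^2\Psi_T(y_T)\preceq o(1)\mathbb I$, so $\nabla^2\psi_T(x_T)\preceq o(1)\mathbb I$ and $H\succeq0$. Thus $x\in Z$. By (Q1), $\tilde Q_j(x)\le Q_j(x)<0$ for some $j$. This contradicts (3.12) for $i=0$.

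*Case 2: $0\notin I$.* Take $i\in I$. By (3.13), $\nu(y-x)=\theta(y-a)$. So $y$ attains the maximum in (3.10), and $\nabla Q_i(x)=\nu(y-x)=-\nabla F(x)$. By (3.10) and (3.12), $Q_i(x)\le Q_j(x)$ for all $j$, including $j=0$. This contradicts (Q2).

*Case 3: $0\in I\ne\{0\}$.* For $i\in I\setminus\{0\}$, (3.12) gives $\tilde Q_i(y)=0$, so $\|y-a\|\ge\sqrt6$. We have $y-a\in D$, and $y-x$ is a multiple of $y-a$ by (3.13). Hence $d:=x-a$ lies in $D$, and $\|d\|\ge1$. Each vertex $u$ of an edge containing $a$ satisfies
$$\|H(x-u)\|\le\|\nabla F(x)\|+\|\nabla F(u)\|+\tfrac18\|x-u\|\le6R.$$
Therefore $\|Hd\|\le6R\|d\|$, which contradicts (3.14).

Thus $\psi:=\psi_T$ has the required properties for all small $T$. ∎

If $\nabla^2F$ is $L_2$-Lipschitz, the Hessian condition in (a) holds with $\varepsilon=(\kappa^2L_2^2\delta)^{1/3}$. The order $\delta^{1/3}$ cannot be improved. To see this, take $F(x)=x^3/3-t^2x$ with small $t>0$, $K=[-1,1]$, $V=(-2,2)$ and $\delta=4t^3/3$. If $|\psi|\le\kappa\delta$ and $\sup|\psi''|<3t/(16\kappa)$, then $|\psi'|<t^2$. So $(F+\psi)'$ is negative at $0$ and positive at $2t$, and $F+\psi$ has a local minimizer in $K$.

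### 3.3 Tightness

We first turn the absence of wells into a way of escaping.

**Lemma 3.7.** *Suppose that a closed ball $B$ contains no well, and let $z\in\mathcal F\cap B$. Then the connected component of $z$ in $X:=\{x\in\mathcal F\cap B\mid f(x)\le f(z)\}$ meets the boundary of $B$.*

*Proof.* In a compact Hausdorff space, each component is the intersection of the open and closed sets containing it [7, Theorem 6.1.23]. So if the assertion fails, there is an open set $U\subseteq\operatorname{int}B$ such that $X\cap U$ is compact and contains $z$. Feasible points of $U\setminus X$ have values greater than $f(z)$. Hence the minimizers of $f$ on $X\cap U$ are exactly its minimizers on $\mathcal F\cap U$. They form a well, a contradiction. ∎

**Theorem 3.8.** *Let $f,h,g$ be $C^2$. A feasible point is persistent for $f$ if and only if it is a well point.*

*Proof.* One direction is Lemma 3.4. For the other, suppose that $B:=\mathbb B(\bar x,3r)$ contains no well, where $r>0$. Fix $\tau\in(0,1)$ and let $\rho$ be large.

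We first add a term that lifts infeasible local minima of $P$. Put
$$\Lambda:=3+\max_{x\in B}\big(f(\bar x)-f(x)\big),\qquad\ell:=\frac\beta{\sqrt\rho},\qquad\chi_0:=\Lambda\min\Big\{1,\frac{\operatorname{dist}(\cdot,\mathcal F)}\ell\Big\},$$
where $\beta>0$ is chosen next. Convolve the $(\Lambda/\ell)$-Lipschitz function $\chi_0$ with a standard mollifier of radius $\tau\ell/\Lambda$. The resulting smooth function $\chi\ge0$ satisfies
$$|\chi-\chi_0|\le\tau,\qquad\|\nabla^2\chi\|\le\frac{c(n)\Lambda^2\rho}{\tau\beta^2},$$
where $c(n)$ depends only on $n$. Choose $\beta$, independently of $\rho$, so that the last bound is at most $\tau\rho/4$.

We apply Theorem 3.6 with $\varepsilon:=\tau\rho$, $\delta:=3\tau$ and
$$F:=f+\rho P+\chi,\qquad V:=\operatorname{int}\mathbb B(\bar x,2r),\qquad K:=\{x\in\mathbb B(\bar x,r)\mid F(x)\le f(\bar x)+1\}.$$
Note that $\bar x\in K$ and $s=\kappa\sqrt{3/\rho}$. Let $\eta(\cdot)$ be the modulus of continuity of $\nabla^2P$ on $B$. The Hessian differences in (a) are at most
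$$2\max_B\|\nabla^2f\|+\rho\,\eta(s)+\tau\rho/2.$$
Since $s\to0$, (a) holds for all large $\rho$.

To verify (b), let $z\in V$ satisfy $F(z)\le f(\bar x)+1$. Then $\chi(z)\le\Lambda-2$, so $\chi_0(z)<\Lambda$. A nearest feasible point $z'$ thus satisfies $\|z-z'\|<\ell$, and $[z,z']\subseteq B$ for large $\rho$. Since $z'$ minimizes $P$, we have $\nabla^2P\succeq-\eta(\ell)\mathbb I$ on this segment. Consequently, on the segment,
$$\rho P\le\rho P(z)+\beta^2\eta(\ell),\qquad\chi\le\chi(z)+2\tau,\qquad f\le f(z)+\ell\max_B\|\nabla f\|.$$
For large $\rho$, uniformly in $z$, it follows that $F\le F(z)+3\tau$ on the segment and $f(z')\le f(z)+\tau$.

By Lemma 3.7, a connected feasible set joins $z'$ to the boundary of $B$, and on it
$$F\le f(z')+\tau\le F(z)+2\tau.$$
This set lies in one component of the open set $\{F<F(z)+3\tau\}$. That component is path connected, so (b) holds.

Let $\psi$ be given by Theorem 3.6 and put $\phi:=\chi+\psi$. Then $\phi$ satisfies the bounds (3.2), with $\rho$ in place of $\rho_k$ and $4\kappa\tau$ in place of $\tau_k$. Moreover, $f+\rho P+\phi$ has no second-order point $x\in\mathbb B(\bar x,r)$ with
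$$(f+\rho P+\phi)(x)\le f(\bar x)+1-3\kappa\tau,$$
since such a point would belong to $K$.

For each $\tau$, this construction works for all large $\rho$. Apply it with $\rho=\rho_k$, letting $\tau\to0$ slowly enough. We obtain an admissible sequence for which no second-order points satisfy (3.3). ∎

In particular, for $C^2$ data, a feasible point that is not a limit of other local minimizers is persistent exactly when it is a strict local minimizer. For analytic data no such isolation is needed.

**Theorem 3.9.** *Let $f,h,g$ be real analytic, and let $\bar x\in\mathcal F$.*

*(i) The point $\bar x$ is persistent for $f$ if and only if it is a strict local minimizer of (NLP).*

*(ii) The point $\bar x$ satisfies R-AKKT2 if and only if it is a local minimizer of (NLP).*

*Proof.* We use the following fact [5]: sets defined by first-order formulas from polynomials and from analytic functions restricted to compact boxes have finitely many connected components.

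(i) By Theorem 3.8, it suffices to show that a well point $\bar x$ is a strict local minimizer. Consider the set of values of $f$ at local minimizers in $\mathbb B(\bar x,1)$. Each such value is the minimum of $f$ over the feasible part of a ball with rational center and radius. So this set is countable, and hence finite by the quoted fact. By continuity, all wells sufficiently near $\bar x$ have the value $f(\bar x)$.

These wells are therefore open and closed subsets of
$$X:=\{x\in\mathcal F\cap\mathbb B(\bar x,1)\mid f(x)\le f(\bar x)\},$$
and each of them contains a component of $X$. There are finitely many components, so one of them lies in every neighborhood of $\bar x$. This component is $\{\bar x\}$. The other components are closed, so $\bar x$ is isolated in $X$, as required.

(ii) One direction is Theorem 3.5. Suppose that $\bar x$ is not a local minimizer. The curve selection lemma for semianalytic sets gives an analytic arc $\gamma$ with $\gamma(0)=\bar x$ such that $\gamma(t)\in\mathcal F$ and $f(\gamma(t))<f(\bar x)$ for small $t>0$. For some $c>0$ and some integer $j\ge1$, we then have $f(\gamma(t))\le f(\bar x)-ct^j$, while $\|\gamma(t)-\bar x\|=O(t)$. If $2q>j$, then $\bar x$ does not locally minimize $f+\|\cdot-\bar x\|^{2q}$ on $\mathcal F$. By (i), it is not persistent for this objective. ∎

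Analyticity cannot simply be dropped. For the unconstrained $C^2$ function $f(x)=x^6\sin(1/x)$ with $f(0)=0$, the origin is a strict local minimizer of $f+x^4$. It is also a limit of strict local minimizers of $f+x^{2q}$ for every $q\ge3$. So it satisfies R-AKKT2 without being a local minimizer of $f$.

Second-order information is needed as well. Stationary points near the maximizer of $-x^2$ survive all uniformly small perturbations.

## 4 Penalty methods with vanishing perturbations

### 4.1 Regular constraints

In this section we take $m=0$, so that $P=\frac12\|h\|^2$. A general problem is put in this form by replacing $g_i(x)\le0$ with $g_i(x)+y_i^2=0$. The perturbations may then depend on both $x$ and $y$.

This reformulation preserves the relevant notions. Let $\bar y_i:=\sqrt{-g_i(\bar x)}$. LICQ holds at $\bar x$ exactly when it holds at $(\bar x,\bar y)$. The projection of the new feasible set onto $\mathcal F$ is continuous and open, so it maps wells to wells. Conversely, a well near $\bar x$ lifts to a well near $(\bar x,\bar y)$, by taking all preimages with $y_i>0$ for $i\notin A(\bar x)$. Thus $\bar x$ is a well point if and only if $(\bar x,\bar y)$ is one.

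**Lemma 4.1.** *Let $m=0$. Suppose that $\bar x\in\mathcal F$ satisfies LICQ and is not a well point. Then there is a closed ball $B$ centered at $\bar x$ with the following property. For every $\sigma>0$ there are $\eta>0$ and a smooth $\phi$ with $\|\phi\|_{C^2}\le\sigma$ such that $f+\rho P+\phi'$ has no $\eta$-second-order point in $B$ whenever $\rho\ge1/\eta$ and $\|\phi'-\phi\|_{C^2(B)}\le\eta$.*

*Proof.* An isolated feasible point is a well, so $p<n$. After reordering the variables, write $x=(u,v)$ so that $\mathcal F$ is, near $\bar x$, the graph of a $C^2$ map $v(u)$. Extend $F(u):=f(u,v(u))$ from a neighborhood of $\bar u$ to a $C^2$ function on $\mathbb R^{n-p}$. For small $r>0$, the unconstrained problem for $F$ has no well in $\mathbb B(\bar u,2r)$.

Put $K:=\mathbb B(\bar u,r)$ and $V:=\operatorname{int}\mathbb B(\bar u,2r)$. Choose $B$ so small that the gradients $\nabla h_j$ are independent on $B$ and $\mathcal F\cap B$ lies in the graph over $K$.

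By Lemma 3.7, each $z\in V$ is joined to the boundary of $V$ within one component of the open set $\{F<F(z)+\delta\}$. So assumption (b) of Theorem 3.6 holds for every $\delta>0$. With $\varepsilon:=\sigma/\kappa$, assumption (a) holds for small $\delta$. For small enough $\delta$ we obtain $\psi$ with $\|\psi\|_{C^2}\le\sigma$ such that $F+\psi$ has no second-order point in $K$. Put $\phi(u,v):=\psi(u)$.

Suppose that no $\eta$ works. Then there are $\eta_l\to0$, $\rho'_l\to\infty$, functions $\phi_l\to\phi$ in $C^2(B)$, and $\eta_l$-second-order points $x^l\in B$ of $f+\rho'_lP+\phi_l$. Linear independence bounds the multipliers $\mu^l:=\rho'_lh(x^l)$. Along a subsequence, $(x^l,\mu^l)$ converges to a KKT pair $(x,\mu)$ for the objective $f+\phi$.

The orthogonal projections onto the kernels of the constraint Jacobians converge too. So the Hessian of the corresponding Lagrangian is positive semidefinite on the tangent space at $x$. The $u$-part of $x$ is therefore a second-order point of $F+\psi$ in $K$, a contradiction. ∎

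**Theorem 4.2.** *Let $m=0$, and let $\bar x\in\mathcal F$ satisfy LICQ. Then $\bar x$ is a well point if and only if, whenever $\|\phi_k\|_{C^2}\to0$, the functions $f+\rho_kP+\phi_k$ have second-order points $x^k$ for all large $k$ with $x^k\to\bar x$.*

*Proof.* Such sequences are admissible, so Lemma 3.4 gives one direction. If $\bar x$ is not a well point, apply Lemma 4.1 with $\sigma=1/j$ to obtain $\phi^{(j)}$ and $\eta_j$. Take $\phi_k:=\phi^{(j(k))}$, where $j(k)\to\infty$ so slowly that $\rho_k\ge1/\eta_{j(k)}$ for large $k$. Then $B$ contains no second-order point for large $k$. ∎

The next example shows that this theorem fails without a CQ. This is why Definition 3.1 uses a larger class of perturbations.

**Example 4.3.** Minimize $-x_1-3x_2$ subject to $x_1x_2=0$ and $x_2^2=0$. The feasible set is the $x_1$-axis, and there is no local minimizer. We have
$$\rho^{1/3}(f+\rho P+\phi)(\rho^{-1/3}u)=f(u)+P(u)+\rho^{1/3}\phi(\rho^{-1/3}u).$$
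At $u=(1,1)$, the function $f+P$ has zero gradient and the positive definite Hessian $\begin{pmatrix}1&2\\2&7\end{pmatrix}$. The gradient of the last term is $\nabla\phi(\rho^{-1/3}u)$. So whenever $\nabla\phi_k\to0$ uniformly, the functions $f+\rho_kP+\phi_k$ have local minimizers converging to the origin.

### 4.2 A randomly perturbed penalty method

Let $\mathcal D$ be a countable subset of $\{\xi\in C^2(\mathbb R^n)\mid\|\xi\|_{C^2}\le1\}$ that is dense for $C^2$ convergence on compact sets. Fix a distribution on $\mathcal D$ that gives each element positive probability.

**Algorithm 1** (Perturbed penalty method).

1. Choose positive sequences $\rho_k\to\infty$, $\varepsilon_k\searrow0$ and $\sigma_k\to0$ with $\sigma_k\le1$. Set $k:=1$.
2. Draw $\xi_k\in\mathcal D$, independently of the earlier draws.
3. Find an $\varepsilon_k$-second-order point $x^k$ of $f+\rho_kP+\sigma_k\xi_k$.
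4. Set $k:=k+1$ and return to Step 2.

Any unconstrained second-order solver may be used in Step 3. Given the draws, call a point *attainable* if it is the limit of some sequence that satisfies Step 3 for all large $k$.

**Theorem 4.4.** *Let $m=0$. There is a sequence $\bar\sigma_k\searrow0$ in $(0,1]$, depending on the problem, the distribution, $\{\rho_k\}$ and $\{\varepsilon_k\}$, with the following property. If $\sigma_k\ge\bar\sigma_k$ for all $k$, then with probability one, among the feasible points that satisfy LICQ, the attainable ones are exactly the well points. For analytic data, they are exactly the strict local minimizers.*

*Proof.* Well points are attainable for all draws, by Lemma 3.4. The other feasible points that satisfy LICQ, if there are any, are covered by the interiors of countably many balls from Lemma 4.1. List these balls as $B_1,B_2,\dots$, repeating each infinitely often. Let $\phi^{(j)}$ and $\eta_j$ correspond to $B_j$ and $\sigma=1/j$. The function
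$$\sigma\mapsto\operatorname{Prob}\big(\|\sigma\xi_1-\phi^{(j)}\|_{C^2(B_j)}<\eta_j\big)$$
is positive and lower semicontinuous on $[1/j,1]$. So it has a lower bound $\beta_j>0$ there.

Choose successive disjoint blocks $I_j$ of $\lceil1/\beta_j\rceil$ indices, so late that $\rho_k\ge1/\eta_j$ and $\varepsilon_k\le\eta_j$ for $k\in I_j$. Put $\bar\sigma_k:=1/j$ for $\max I_{j-1}<k\le\max I_j$, with $\max I_0:=0$.

With probability at least $1-\exp(-1)$, some $k\in I_j$ satisfies $\|\sigma_k\xi_k-\phi^{(j)}\|_{C^2(B_j)}<\eta_j$. For this $k$, no point of $B_j$ satisfies Step 3. These events are independent. By the Borel–Cantelli lemma, almost surely each of the balls is excluded infinitely often, and then no point of its interior is attainable. The last assertion follows from Theorems 3.8 and 3.9. ∎

The theorem identifies the possible limits of whole sequences. It does not assert convergence or restrict other accumulation points, and the rate $\bar\sigma_k$ is not explicit.

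## 5 Conclusion

Enlarging the set of test directions from $S$ to $\tilde C$ or $\tilde S$ does not tighten AKKT2, but requiring second-order points to survive perturbations does. For $C^2$ problems, the persistent points are exactly the well points. The resulting condition R-AKKT2 is genuine, and for analytic problems it accepts exactly the local minimizers. Neither statement needs a CQ. Since the condition quantifies over all admissible perturbations, it is not a finite stopping test.

Two questions remain open. The first is whether Theorem 4.2 holds for inequality constraints under LICQ when the perturbations may depend on $x$ only. The second is how far the Hessian bound $o(\rho_k)$ in (3.2) can be lowered without a CQ.
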